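\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
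\DeclareMathOperator{\sgn}{sgn}

\title{Non-convergence of the true risk for Adam and stochastic\\ gradient descent optimization in the training of deep neural\\ networks, and universality of the Adam dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Jentzen, and Riekert proved that the true risk of Adam and of stochastic gradient descent (SGD) fails to converge to its optimal value in the training of deep neural networks. They left open whether it converges to some larger value. We show that it need not converge at all, even with independent bounded data and decaying learning rates. Our main result is that Adam is dynamically universal: for all hyperparameters $0\le\beta_1<\sqrt{\beta_2}<1$, $\varepsilon>0$, every batch size, and every ReLU architecture with scalar output and at least $m+2$ inputs, a finite data set can make the iterates follow, approximately and for all time, any prescribed ordinary differential equation that is confined to a ball in $\R^m$. As a consequence, with positive probability the iterates stay bounded while the network alternates forever between an almost perfect fit and a fit far worse than a constant. For linear least squares and small learning rates this happens with probability close to one. For plain SGD we give a single data distribution on which, for every $\rho\in(1/2,1)$, the learning rates $cn^{-\rho}$ lead with positive probability to a bounded non-convergent true risk in networks of a suitable depth and arbitrary widths.
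\end{abstract}

\tableofcontents

\section{Introduction}

Deep artificial neural networks (ANNs) are usually trained by stochastic gradient descent (SGD) or by one of its adaptive variants, above all Adam \cite{KB}. The strongest justification of this practice would be a theorem that the true risk converges to its infimum. Do, Jentzen, and Riekert \cite{DJR} showed that no such theorem holds: with positive probability a whole layer is inactive at initialization, and the network then remains a constant function. They stress that their result is compatible with convergence of the true risk to a suboptimal value. Any theory that explains training through the quality of the limiting risk needs this weaker property, namely that the limit exists.

We prove that the weaker property fails as well. We make three contributions.
\begin{enumerate}[label=(\roman*)]
\item For Adam with decaying learning rates the true risk can oscillate forever between values far below and far above the risk of the best constant. This occurs at every depth and for all hidden widths (Theorem~\ref{thm:adam}).
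\item The cause is that the long-time dynamics of Adam need have no gradient structure. The training data can impose an arbitrary vector field on the iterates (Theorem~\ref{thm:univ}).
\item The true risk of plain SGD can also fail to converge, for every Robbins--Monro exponent $\rho\in(1/2,1)$ and by a different mechanism (Theorem~\ref{thm:sgd}).
\end{enumerate}

\subsection{Deep ANNs and their training}

\begin{definition}\label{def:ann}
Let $L\in\N$ and $\ell=(\ell_0,\dots,\ell_L)\in\N^{L+1}$ with $\ell_L=1$, and put $\fd(\ell)=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. A vector $\theta\in\R^{\fd(\ell)}$ lists the entries of matrices $\mathfrak w_k\in\R^{\ell_k\times\ell_{k-1}}$ and vectors $\mathfrak b_k\in\R^{\ell_k}$. Its pre-activations at $x\in\R^{\ell_0}$ are
\[
z^1=\mathfrak w_1x+\mathfrak b_1,\qquad z^{k+1}=\mathfrak w_{k+1}\max\{z^k,0\}+\mathfrak b_{k+1},
\]
and its realization is $\mathbf N^\theta(x)=z^L$.
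\end{definition}

Scalar functions and operations act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The case $L=1$ is linear regression.

\begin{setting}\label{set:main}
Let $\ell$ be as in Definition~\ref{def:ann}, let $\mu$ be a compactly supported probability measure on $\R^{\ell_0}\times\R$, let $(X,Y)\sim\mu$, and let
\[
\fL(\theta)=\E\bigl[|\mathbf N^\theta(X)-Y|^2\bigr]
\]
be the true risk. Let $M\in\N$, let $(X_n^i,Y_n^i)$, $n\in\N$, $1\le i\le M$, be independent with law $\mu$, and let $\Theta_0$ be a random vector independent of them. Put
\[
\cG_n(\theta)=\frac1M\sum_{i=1}^M\nabla_\theta|\mathbf N^\theta(X_n^i)-Y_n^i|^2,
\]
computed by backpropagation with ReLU derivative $0$ at $0$. Let $\gamma_n>0$ be deterministic and put $t_n=\gamma_1+\dots+\gamma_n$. The \emph{SGD process} is $\Theta_n=\Theta_{n-1}-\gamma_n\cG_n(\Theta_{n-1})$. For $0\le\alpha<\sqrt\beta<1$ and $\varepsilon>0$ the \emph{Adam process} is given by $\mathbf m_0=\mathbf s_0=0$ and
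\begin{equation}\label{eq:adam}
\begin{gathered}
\mathbf m_n=\alpha\mathbf m_{n-1}+(1-\alpha)\cG_n(\Theta_{n-1}),\qquad
\mathbf s_n=\beta\mathbf s_{n-1}+(1-\beta)\cG_n(\Theta_{n-1})^2,\\
\Theta_n=\Theta_{n-1}-\gamma_n\frac{\mathbf m_n/(1-\alpha^n)}{\varepsilon+\sqrt{\mathbf s_n/(1-\beta^n)}}.
\end{gathered}
\end{equation}
\end{setting}

The numbers $\alpha,\beta$ are often written $\beta_1,\beta_2$. The default values $\alpha=0.9$, $\beta=0.999$, $\varepsilon=10^{-8}$ are included.

\subsection{Non-convergence of the true risk for Adam}

The number $\Var(Y)$ is the risk of the best constant predictor. We use it as the unit of risk.

\begin{theorem}\label{thm:adam}
Fix $L$, $\ell$, $M$, $\alpha$, $\beta$, $\varepsilon$ as in Setting~\ref{set:main} with $\ell_0\ge4$, and let $\eta\in(0,1)$. Then there exist a finitely supported $\mu$ with $\Var(Y)>0$ and a number $c>0$ with the following properties. Let $\sum_n\gamma_n=\infty$, let $\Theta$ be the Adam process, and let $\Omega_*$ be the event that
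\begin{equation}\label{eq:osc}
\sup_n\|\Theta_n\|<\infty,\qquad
\liminf_{n\to\infty}\fL(\Theta_n)\le\eta\Var(Y),\qquad
\limsup_{n\to\infty}\fL(\Theta_n)\ge\eta^{-1}\Var(Y).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_n\log n\to0$ and $\Theta_0$ has a strictly positive Lebesgue density, then $\P(\Omega_*)>0$, and $\fL(\Theta_n)$ does not converge in probability to any real random variable.
\item If $L=1$, if $\gamma_n\log(n+1)\le c$ for all $n$, and if $\Theta_0$ is standard normal, then $\P(\Omega_*)\ge1-\eta$.
\end{enumerate}
\end{theorem}

One distribution thus serves for all learning rates $Cn^{-\rho}$ with $C>0$ and $0<\rho\le1$. The proof also shows that it does not depend on the hidden widths. For $L=1$ and $\ell_0=4$ the true risk in our construction is a strongly convex quadratic function of five variables.

\subsection{Universality of the Adam dynamics}

Theorem~\ref{thm:adam} comes from applying the next result to a vector field with an attracting periodic orbit.

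\begin{theorem}\label{thm:univ}
Fix $L$, $\ell$, $M$, $\alpha$, $\beta$, $\varepsilon$ as in Setting~\ref{set:main}, and let $m\in\N$ satisfy $m+2\le\ell_0$. Let $B\subseteq\R^m$ be a closed ball, contained in $\{v\colon\ip{v}{e_1}\ge0\}$ if $L\ge2$. Let $V\in C(B,\R^m)$ point strictly inward on $\partial B$, let $v^*$ be an interior point of $B$, and let $y_0\in\R$, $\eta\in(0,1)$.

Then there exist a finitely supported $\mu$, a linear map $\Pi\colon\R^{\fd(\ell)}\to\R^m$, numbers $\delta,\kappa,c>0$ with $|\kappa^{-1}\Var(Y)-y_0^2|\le\eta$, and a non-empty open set $O\subseteq\{\theta\colon\|\Pi\theta-v^*\|<\eta\}$ with the following properties. Let $\Theta$ be the Adam process and put $v_n=\Pi\Theta_n$. Let $\Omega_{n_0}$ be the event that $\Theta_{n_0}\in O$, that $\Theta$ is bounded, and that for all $n'\ge n\ge n_0$ we have $v_n\in B$,
\begin{equation}\label{eq:follow}
\Bigl\|v_{n'}-v_n-\delta\sum_{k=n+1}^{n'}\gamma_kV(v_{k-1})\Bigr\|\le\eta\bigl(1+\delta(t_{n'}-t_n)\bigr),
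\end{equation}
and
\begin{equation}\label{eq:risk}
\bigl|\kappa^{-1}\fL(\Theta_n)-(\ip{v_n}{e_1}-y_0)^2\bigr|\le\eta.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_n\log(n+1)\le c$ for all $n$ and $\Theta_0\in O$, then $\P(\Omega_0)\ge1-\eta$.
\item If $\gamma_n\log n\to0$ and $\Theta_0$ has a strictly positive Lebesgue density, then $\P(\Omega_{n_0})>0$ for all sufficiently large $n_0$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:follow} says that $v_n$ is an approximate solution of $\dot v=V(v)$ in the time $\delta t_n$, for the whole of the training. Every continuous vector field on a compact subset of $\R^m$ is, after a translation, the restriction of an admissible $V$. Item (i) shows that the behaviour is attracting and does not require unlikely samples.

The proof rests on the following observation. Adam responds to a rare sample with a large input $x$ by moving in the direction $\pm\sgn(x)$, whereas the choice of the sign $\pm$ depends on the residual, and hence on $x$ itself. We use frequent samples to confine the weights to a subspace of codimension two. The component of $x$ in this subspace then decides what the sample measures, and the orthogonal component decides where it pushes. The two can be chosen independently. In a deep network one must also prevent the other layers from drifting along the symmetries of the parametrization. We do this with a further family of rare samples.

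\subsection{Non-convergence of the true risk for plain SGD}

The mean step of SGD is a gradient step, so the above mechanism is not available. The true risk can nevertheless fail to converge.

\begin{theorem}\label{thm:sgd}
There exists a probability measure $\mu$ on $[-1,0]\times[0,6]$ with the following property. In Setting~\ref{set:main} let $L\ge3$, $\ell_0=1$, $M=1$, and $\gamma_n=cn^{-\rho}$, where $c>0$ and
\begin{equation}\label{eq:rho}
\frac{L-1}{L+1}<\rho<\frac{L-1}{L}.
\end{equation}
Let $\Theta_0$ have a strictly positive Lebesgue density. Then the SGD process satisfies
\[
\P\Bigl(\liminf_{n\to\infty}\fL(\Theta_n)<\limsup_{n\to\infty}\fL(\Theta_n)<\infty\Bigr)>0.
\]
\end{theorem}

The intervals \eqref{eq:rho} with $L\ge3$ cover $(1/2,1)$. The hidden widths are arbitrary, and larger input dimensions are obtained by padding the inputs with zeros. In the proof the network becomes sharper at almost the rate at which the learning rate decays. The effective learning rate then returns infinitely often to the order $1/\log n$, at which the longest runs of equal samples move the output by a fixed amount.

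We point out three limitations. Unlike the theorems of \cite{DJR}, ours concern specially constructed data, and for Adam the data depend on the depth and the hyperparameters. For $L\ge2$ and a normal initialization the probabilities are positive but may be very small. Finally, Theorem~\ref{thm:sgd} disproves almost sure convergence only, and the oscillation that it exhibits is small.

\subsection{Literature review}

Non-convergence to the optimal risk through inactive neurons is studied in \cite{CJR,DHJ,DJR,JR}. These works bound the risk from below and do not decide whether it converges. We borrow their invariance principle for inactive neurons, but only to reduce an arbitrary architecture to one of width one.

Reddi, Kale, and Kumar \cite{RKK} discovered that Adam underweights rare large gradients and can therefore approach a wrong point; see also \cite{HM,WK,ZLCLS} for further counterexamples and for divergence. Our use of rare samples goes back to this idea. Dereich and Jentzen \cite{DJ} introduced the Adam vector field and proved convergence to its attracting zeros. The associated differential equation is studied in \cite{DJK}, the displacement of its zero from the minimizer in \cite{DDJW}, and a priori bounds in \cite{DDJ}. For learning rates that do not tend to zero, limit cycles and non-convergence of Adam are established in \cite{BW,DGJ}. The instability of sign--sign adaptive filters \cite{DaJo} is an early sign that coordinatewise normalization can destroy descent in least squares. We know of no earlier result in which Adam, with independent data and vanishing learning rates, has a bounded oscillating risk, nor of an earlier universality theorem for Adam. Theorem~\ref{thm:univ} is analogous to Smale's theorem \cite{Sm} that competitive systems contain arbitrary dynamics on an attracting hypersurface. It does not conflict with convergence results such as those in \cite{ZLCLS}, in which $\beta$ is chosen after the problem.

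For SGD with a globally Lipschitz gradient, convergence of the objective values is classical \cite{BT}. For ReLU networks it is known when the iterates are bounded and the risk is definable, as for finite data sets or semialgebraic densities \cite{BLP,DDKL}; see \cite{CS,LS} for recent results on convergence of the iterates. Pathological subgradient sequences for specially built Lipschitz functions appear in \cite{DD,RZ}. Theorem~\ref{thm:sgd} concerns the squared loss of an actual network, and its iterates are unbounded; compare \cite{GJL} for unbounded gradient flows. Its mechanism is a stochastic relative of progressive sharpening and self-stabilization \cite{CKLKT,DNL}. The proof uses the balancedness identities of \cite{DHL} and the tendency of label noise to reduce sharpness \cite{LWA}.

\subsection{Structure of this article}

Section~\ref{sec:field} relates the Adam process to its vector field and expands this field for data with rare samples. Section~\ref{sec:design} constructs the rare samples. Section~\ref{sec:adam} combines the two to prove Theorems~\ref{thm:univ} and~\ref{thm:adam}. Section~\ref{sec:sgd} proves Theorem~\ref{thm:sgd} and uses only Lemma~\ref{lem:chain} from the earlier sections.

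\section{Abstract results on the Adam vector field}\label{sec:field}

Lemma~\ref{lem:track} is a version of the ODE method \cite{Be,DJK}, which we prove in the form that we need. Lemma~\ref{lem:rare} shows that rare samples contribute to the Adam vector field additively, to first order.

\subsection{Mathematical framework}

For a bounded real sequence $g=(g_0,g_1,\dots)$ put
\[
\Phi(g)=\frac{\sum_{k\ge0}(1-\alpha)\alpha^kg_k}{\varepsilon+\bigl(\sum_{k\ge0}(1-\beta)\beta^kg_k^2\bigr)^{1/2}}.
\]
The square root is a weighted Euclidean norm and $\alpha<\sqrt\beta$. Hence, for sequences with a common bound,
\begin{equation}\label{eq:lip}
|\Phi(g)-\Phi(g')|\le C\sum_{k\ge0}\beta^{k/2}|g_k-g_k'|.
\end{equation}
We also have
\begin{equation}\label{eq:lin}
\Bigl|\Phi(g)-\varepsilon^{-1}\sum_{k\ge0}(1-\alpha)\alpha^kg_k\Bigr|\le\varepsilon^{-2}\sup_kg_k^2.
\end{equation}

\begin{setting}\label{set:abs}
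Let $G_n\colon\R^D\to\R^D$, $n\in\N$, be independent identically distributed random maps, bounded and Lipschitz with a deterministic constant, and independent of $\Theta_0$. Let $\Theta$ satisfy \eqref{eq:adam} with $G_n$ in place of $\cG_n$, and let $\cF_n=\sigma(\Theta_0,G_1,\dots,G_n)$. The \emph{Adam vector field} is
\[
F(\theta)=-\E\bigl[\Phi(G_1(\theta),G_2(\theta),\dots)\bigr].
\]
\end{setting}

By \eqref{eq:lip}, $F$ is bounded and Lipschitz. Moreover, $\|\Theta_n-\Theta_{n-1}\|\le C\gamma_n$.

\subsection{Tracking of the Adam vector field}

\begin{lemma}\label{lem:track}
Assume Setting~\ref{set:abs}, let $\chi\in C^2(\R^D,\R)$ have bounded first and second derivatives, and let $\eta>0$. Then there is $c>0$ such that the following holds. If $n_0\in\N_0$ and $\gamma_n\log(n+1)\le c$ for all $n>n_0$, then, with conditional probability at least $1-\eta$ given $\cF_{n_0}$, all $n'\ge n\ge n_0$ satisfy
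\[
\Bigl|\chi(\Theta_{n'})-\chi(\Theta_n)-\sum_{k=n+1}^{n'}\gamma_k\ip{\nabla\chi}{F}(\Theta_{k-1})\Bigr|\le\eta(1+t_{n'}-t_n).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $J\in\N$ and $n>n_0+J$. In step $n$, discard the bias corrections and all but the last $J$ gradients, and evaluate these gradients at $\Theta_{n-J}$. By \eqref{eq:lip},
\[
\frac{\Theta_n-\Theta_{n-1}}{\gamma_n}=-\Phi\bigl(G_n(\Theta_{n-J}),\dots,G_{n-J+1}(\Theta_{n-J}),0,0,\dots\bigr)+O(\beta^{J/2}+Jc).
\]
Given $\cF_{n-J}$, the first term on the right has mean $F(\Theta_{n-J})+O(\beta^{J/2})$. Taylor's formula therefore gives
\[
\chi(\Theta_n)-\chi(\Theta_{n-1})-\gamma_n\ip{\nabla\chi}{F}(\Theta_{n-1})=\gamma_n\bigl(\xi_n+O(\beta^{J/2}+Jc)\bigr),
\]
where the $\xi_n$ are uniformly bounded, $\cF_n$-measurable, and satisfy $\E[\xi_n|\cF_{n-J}]=0$. Choose $J$ and then $c$ so that the last $O$-term is at most $\eta/4$, and so that the steps $n_0+1,\dots,n_0+J$ contribute at most $\eta/4$ in total. Set $\xi_n=0$ for these steps.

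Along each residue class modulo $J$ the $\xi_n$ are martingale differences. For $n\ge n_0$ and $t_{n'}-t_n\le2$ we have $\sum_{k=n+1}^{n'}\gamma_k^2\le2c/\log(n+2)$. The maximal form of Azuma's inequality gives
\[
\P\Bigl(\sup_{n'\colon t_{n'}-t_n\le2}\Bigl|\sum_{k=n+1}^{n'}\gamma_k\xi_k\Bigr|>\frac\eta4\Bigm|\cF_{n_0}\Bigr)\le2J(n+2)^{-c'/c},
\]
with $c'>0$ independent of $c$, $n$, and $n_0$. For small $c$ the sum over $n$ is at most $\eta$, and all $\gamma_k$ with $k>n_0$ are at most $1$. Any index interval $(n,n']$ then splits into at most $1+t_{n'}-t_n$ intervals of time length at most $2$. This proves the claim.
\end{proof}

\subsection{The contribution of rare samples}

Put
\begin{equation}\label{eq:phi}
\varphi(x)=\sum_{k\ge0}\frac{(1-\alpha)\alpha^kx}{\varepsilon+c_k|x|},\qquad c_k=\frac{\sqrt{(1-\beta)\beta^k}}{M}.
\end{equation}
This function is continuous, odd, increasing, and smooth on $(0,\infty)$. Since $\alpha<\sqrt\beta$, it has a finite limit $\varphi_\infty>0$ at $+\infty$.

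\begin{lemma}\label{lem:rare}
Let $\mu_0$ be a probability measure, let $\nu$ be a finite measure of total mass $|\nu|$, and let $\mu=(1-\delta|\nu|)\mu_0+\delta\nu$, where $\delta>0$ and $\delta|\nu|\le1$. Let $g$ be a measurable real function with $|g|\le s\le1$ $\mu_0$-a.e.\ and $|g|\le C$ $\nu$-a.e. Let $G=(G_0,G_1,\dots)$ consist of the averages of $g$ over independent batches of $M$ independent samples from $\mu$. Then
\[
\E[\Phi(G)]=\frac1\varepsilon\int g\,d\mu_0+\delta\int\varphi(g)\,d\nu+O(s^2+\delta\sqrt s+\delta^2),
\]
with a constant that depends only on $C,|\nu|,M,\alpha,\beta,\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Generate each sample by first choosing one of the two components of $\mu$. Write $G=G'+G''$, where $G'$ collects the contributions of the $\mu_0$-samples and $G''$ those of the $\nu$-samples. Then $|G_k'|\le s$ and $\P(G_k''\ne0)=O(\delta)$. By \eqref{eq:lin},
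\[
\E[\Phi(G')]=\varepsilon^{-1}\textstyle\int g\,d\mu_0+O(s^2+\delta s).
\]

Let $k$ be the first index with $G_k''\ne0$. By \eqref{eq:lip} and $\Phi(0)=0$, the difference $\Phi(G)-\Phi(G')-\Phi(G'')$ is both $O(s)$ and $O(\beta^{k/2})$. It is therefore $O(\sqrt s\,\beta^{k/4})$, and its mean is $O(\delta\sqrt s)$.

Now let $k$ be the second index with $G_k''\ne0$, and let $e_j$ be the unit sequences. By \eqref{eq:lip}, $\Phi(G'')-\sum_j\Phi(G_j''e_j)=O(\beta^{k/2})$. A given value of $k$ has probability $O(k\delta^2)$, so this error has mean $O(\delta^2)$. Finally, $\sum_j\Phi(xe_j)=\varphi(Mx)/M$, and a batch contains two or more $\nu$-samples with probability $O(\delta^2)$. Hence
\[
\sum_j\E[\Phi(G_j''e_j)]=M^{-1}\E[\varphi(MG_0'')]=\delta\textstyle\int\varphi(g)\,d\nu+O(\delta^2).\qedhere
\]
\end{proof}

\section{Prescribed vector fields through rare training samples}\label{sec:design}

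After a reduction to width one, we construct two families of samples. The first holds all parameters other than the input weights in place (Lemma~\ref{lem:pin}). The second moves the input weights along a given vector field (Lemma~\ref{lem:drive}).

\subsection{Reduction to a chain of neurons}

The \emph{chain} of a network consists of the first neuron of every non-input layer, the biases of these neurons, the weights between them, and the input weights of the first of them.

\begin{lemma}\label{lem:chain}
Assume Setting~\ref{set:main}. As long as all hidden neurons outside the chain have negative pre-activations at all inputs in the support of $\mu$, neither SGD nor Adam changes a parameter outside the chain. During this time the realization on the support is that of the chain, and the chain is trained as a network of width one.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
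Such a neuron has output zero and derivative zero. The gradients of its bias and of its incoming and outgoing weights therefore vanish. Neither method moves a coordinate whose gradients have all been zero (cf.\ \cite[Section 2]{DJR}).
\end{proof}

For the same reason we may ignore input coordinates that vanish on the support of $\mu$.

\begin{setting}\label{set:chain}
Let $d=m+2$. Write the chain parameters as $\theta=(w,\zeta)$ with $w\in\R^d$ and $\zeta=(b_1,w_2,b_2,\dots,w_L,b_L)\in\R^{2L-1}$. Put
\[
u(\zeta)=\sum_{j=1}^Lb_jw_{j+1}\cdots w_L,\qquad Q(\zeta)=w_2\cdots w_L,\qquad \fn(\theta,x)=u(\zeta)+Q(\zeta)\ip{w}{x}.
\]
For a finite measure $\nu$ with finite support in $\R^d\times\R$ put
\[
f_\nu(\theta)=\bigl(f^w_\nu(\theta),f_\nu^\zeta(\theta)\bigr)=-\int\varphi\bigl(\nabla_\theta|\fn(\theta,x)-y|^2\bigr)\,\nu(dx,dy).
\]
Let $T\subseteq\R^d$ be the orthogonal complement of $x'=(1,\dots,1)$ and $x''=(1,2,\dots,d)$, and let $P$ be the orthogonal projection onto $T$. Identify $T$ with $\R^m$ by a linear isometry.
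\end{setting}

The polynomial $\fn$ is the realization of the chain wherever its hidden pre-activations are positive.

\subsection{Stabilization of the later layers}

The level sets of $u$ are curved manifolds of dimension $2L-2$, along which the output at $x=0$ is constant. The next lemma shows that samples with input $0$ can nevertheless create an attracting equilibrium within a level set. We use the following theorem of Fisher and Fuller \cite{FF} (see also \cite{Ba}).

\begin{quote}
If all leading principal minors of a real square matrix $K$ are non-zero, then there is a real diagonal matrix $D$ such that all eigenvalues of $DK$ are real and negative.
\end{quote}
(It is usually stated for positive minors, positive $D$, and positive eigenvalues. Changing the signs of rows gives the form above.)

\begin{lemma}\label{lem:pin}
Assume Setting~\ref{set:chain}. There exist $\zeta^*\in(0,\infty)^{2L-1}$, a finite measure $\nu_1$ supported on finitely many points $(0,y)$, a smooth function $\chi_1\colon\R^{2L-1}\to\R$ with $\chi_1(\zeta^*)=0$, and $c_*>0$ such that, whenever $u(\zeta)=u(\zeta^*)$ and $\zeta$ is close to $\zeta^*$,
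\begin{equation}\label{eq:pin}
\ip{\nabla\chi_1}{\nabla u}=0,\qquad \chi_1\ge c_*\|\zeta-\zeta^*\|^2,\qquad \ip{\nabla\chi_1}{f^\zeta_{\nu_1}}\le-c_*\|\zeta-\zeta^*\|^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
For $L=1$ take $\zeta^*=1$, $\nu_1=0$, $\chi_1=0$. Let $L\ge2$. Let $\zeta^*$ have all weights equal to $2$ and all biases equal to a small $b>0$. Put
\[
q=\nabla u(\zeta^*),\qquad H=\nabla^2u(\zeta^*),\qquad P_*=I-qq^{\mathsf T}/\|q\|^2,\qquad K=HP_*.
\]
The coordinates of $q$ are $q_{b_j}=2^{L-j}$ and $q_{w_{j+1}}=2^{L-1}(1-2^{-j})b$. For small $b$ they are positive and pairwise distinct. The entries of $H$ are non-negative, $H_{b_i,b_k}=0$, and $H_{b_i,w_k}>0$ if and only if $k>i$.

\emph{Step 1: the leading principal minors of $K$ of orders $1,\dots,2L-2$ are non-zero for small $b>0$.} Let $S=\{b_1,w_2,\dots,b_j,w_{j+1}\}$ with $j<L$, and consider first $b=0$. Then $H_{SS}$ only couples biases with weights, through a triangular matrix with positive diagonal. So it is invertible. Moreover $(Hq)_S=H_{SS}q_S$, because the weight coordinates of $q$ vanish and $H_{S,b_k}=0$ for $k>j$. Thus
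\[
K_{SS}=H_{SS}\bigl(I-q_Sq_S^{\mathsf T}/\|q\|^2\bigr),
\]
which is invertible since $\|q_S\|<\|q\|$. By continuity, $H_{SS}$ and $K_{SS}$ are invertible for small $b>0$.

Next let $S=S'\cup\{b_j\}$ with $S'=\{b_1,w_2,\dots,b_{j-1},w_j\}$ and $j<L$. The last row and column of $H_{SS}$ vanish, so the last row of $K_{SS}$ is $-(Hq)_{b_j}q_S^{\mathsf T}/\|q\|^2$. Here $(Hq)_{b_j}\ge H_{b_j,w_{j+1}}q_{w_{j+1}}>0$. Subtracting multiples of this row removes the rank-one term from all other rows. Hence
\[
\det K_{SS}=-\|q\|^{-2}(Hq)_{b_j}\,q_{b_j}\det H_{S'S'}\ne0,
\]
where the empty determinant is $1$.

\emph{Step 2: a stabilizing diagonal matrix.} The last row of $K$ is zero. By Step 1 and the Fisher--Fuller theorem, there is a diagonal $D$ such that $DHP_*$ has $2L-2$ negative eigenvalues and one zero eigenvalue. The matrix $P_*DHP_*$ has the same characteristic polynomial. So all eigenvalues of $P_*DH$, as a map of $q^\perp$ to itself, are negative.

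\emph{Step 3: realization by samples.} We claim that some finite linear combination $\Psi$ of the functions $x\mapsto\varphi(rx)$, $r>0$, satisfies
\begin{equation}\label{eq:hermite}
\Psi(q_i)=0,\qquad\Psi'(q_i)=D_{ii}\qquad\text{for all }i.
\end{equation}
Otherwise there are numbers $A_i,A_i'$, not all zero, with $\sum_i[A_i\varphi(rq_i)+A_i'r\varphi'(rq_i)]=0$ for all $r>0$. On $[0,\varepsilon)$ the function $\varphi$ is a power series. By \eqref{eq:phi}, its coefficient of order $j\ge1$ is
\[
(-1)^{j-1}\varepsilon^{-j}\textstyle\sum_k(1-\alpha)\alpha^kc_k^{j-1}\ne0.
\]
Hence $\sum_i(A_i+jA_i'/q_i)q_i^j=0$ for all $j\ge1$. This is impossible, since the sequences $(q_i^j)_j$ and $(jq_i^j)_j$ are linearly independent for distinct positive $q_i$.

On the level set $\{u=u(\zeta^*)\}$, a unit mass at $(0,u(\zeta^*)\pm r/2)$ contributes $\pm\varphi(r\nabla u(\zeta))$ to $f^\zeta$. So there is a measure $\nu_1$ of the required form with $f^\zeta_{\nu_1}=\Psi(\nabla u(\zeta))$ on the level set. By \eqref{eq:hermite}, on this set,
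\[
f_{\nu_1}^\zeta=DH(\zeta-\zeta^*)+O(\|\zeta-\zeta^*\|^2).
\]

\emph{Step 4: the Lyapunov function.} By Step 2 there is a positive definite quadratic form $\mathcal S$ on $q^\perp$ with $\ip{\nabla\mathcal S(z)}{P_*DHz}=-\|z\|^2$. Put
\[
\pi(\zeta)=\zeta-\frac{u(\zeta)-u(\zeta^*)}{\|\nabla u(\zeta)\|^2}\nabla u(\zeta),\qquad\chi_1(\zeta)=\mathcal S\bigl(P_*(\pi(\zeta)-\zeta^*)\bigr).
\]
These maps are smooth because $\partial u/\partial b_L=1$. On the level set, $\pi$ is the identity, its derivative is the orthogonal projection onto $\nabla u(\zeta)^\perp$, and $\zeta-\zeta^*=P_*(\zeta-\zeta^*)+O(\|\zeta-\zeta^*\|^2)$. This gives the first two assertions in \eqref{eq:pin}. It also gives $\ip{\nabla\chi_1}{f^\zeta_{\nu_1}}=-\|\zeta-\zeta^*\|^2+O(\|\zeta-\zeta^*\|^3)$, and hence the third.
\end{proof}

From now on we write $u^*=u(\zeta^*)$ and $Q^*=Q(\zeta^*)$.

\subsection{Arbitrary vector fields for the input weights}

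\begin{lemma}\label{lem:drive}
Assume Setting~\ref{set:chain}, let $B\subseteq T$ be compact, let $V\in C(B,T)$, and let $\sigma,\eta>0$. Then there is a finite measure $\nu_2$ with finite support such that
\[
\sup_{v\in B}\bigl\|Q^*Pf^w_{\nu_2}(v/Q^*,\zeta^*)-V(v)\bigr\|<\eta.
\]
It can be chosen so that the projections $Px$ of its inputs have norm at most $\sigma$ and span $T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drive}]
For $1\le k\le d$ let $x^k=x''-(k-\frac12)x'\in T^\perp$. The vector $\sgn(x^k)$ has $k-1$ entries $-1$ followed by entries $+1$. These $d$ vectors span $\R^d$, so the vectors $P\sgn(x^k)$ span $T$.

Let $p\in T$ and $s,\Lambda\in\R$. A unit mass at $(p+\Lambda x^k,u^*+s)$ contributes
\[
-Q^*P\varphi\bigl(2Q^*(\ip vp-s)(p+\Lambda x^k)\bigr)
\]
to $Q^*Pf^w(v/Q^*,\zeta^*)$. The norm of this vector is at most $Q^*\varphi_\infty\sqrt d$. As $\Lambda\to\pm\infty$ the vector tends to
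\[
\mp Q^*\varphi_\infty\sgn(\ip vp-s)\,P\sgn(x^k),
\]
uniformly where $|\ip vp-s|$ is bounded away from zero. Both signs are available. So for every $z\in T$ the field $\sgn(\ip vp-s)z$ is a limit, in this sense, of fields of measures with total mass at most $C\|z\|$.

By the Stone--Weierstrass theorem, $V$ is a uniform limit of finite sums of fields $e^{\ip v\xi}z$ with $\xi,z\in T$. It therefore suffices to approximate one field $h(\ip vp)z$ with $h$ continuous and $\|p\|\le\sigma$. On a compact interval containing all values of $\ip vp$, approximate $h$ uniformly by a finite sum $\sum_{i\ge0}a_i\sgn(\cdot-s_i)$. Here $s_0$ lies to the left of the interval, the $s_i$ are distinct, and $\max_{i\ge1}|a_i|$ is as small as we wish. Choose disjoint neighbourhoods of the $s_i$, $i\ge1$, and realize each term as above with $|\Lambda|$ large. For each $v$ the number $\ip vp$ lies in at most one of these neighbourhoods. The additional uniform error is thus at most $C\|z\|\max_{i\ge1}|a_i|+o(1)$.

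Finally, add atoms of negligible mass to make the projections span $T$.
\end{proof}

\section{Non-convergence of the true risk for Adam}\label{sec:adam}

We now mix the rare samples of Section~\ref{sec:design} with three frequent samples, which hold the iterates near the set where $w\in T$ and $u=u^*$. This proves Theorem~\ref{thm:univ}, from which we then derive Theorem~\ref{thm:adam}.

\subsection{Universality}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We work in Setting~\ref{set:chain} and pad all inputs with zeros. Let $v^\circ$ and $r$ be the centre and radius of $B$, and put $v(\theta)=Q^*Pw$. Choose $r'\in(\|v^*-v^\circ\|,r)$ close to $r$, and decrease $\eta$ if necessary, so that
\begin{equation}\label{eq:inward}
\ip{V(v)}{v-v^\circ}<-\eta r\qquad\text{for }r'\le\|v-v^\circ\|\le r.
\end{equation}

\emph{Step 1: the rare samples.} Take $\zeta^*,\nu_1,\chi_1,c_*$ from Lemma~\ref{lem:pin}. Take $\nu_2$ from Lemma~\ref{lem:drive}, with error $\eta/4$ and with $\sigma\max_B\|v\|/Q^*<b_1^*/2$. Choose $p_0>0$ with $p_0Q^*\varphi_\infty\sqrt d\le\eta/4$. For numbers $\Lambda_1,\Lambda_2>0$ to be fixed below, let
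\[
\nu=\Lambda_1\nu_1+\nu_2+\nu_3,
\]
where $\nu_3$ is the mass $p_0$ at the point $(\Lambda_2e_1,u^*+\Lambda_2y_0)$ and $e_1\in T$. This last atom will dominate the risk while hardly affecting the dynamics. For $\varrho>0$ define the compact set
\[
\cM=\{\theta\colon w\in T,\ v(\theta)\in B,\ u(\zeta)=u^*,\ \|\zeta-\zeta^*\|\le\varrho\}.
\]
Fix $\varrho$ smaller than half of every coordinate of $\zeta^*$, and so small that the following hold on $\cM$:
\begin{itemize}
\item the assertions \eqref{eq:pin};
\item $\|Q^*Pf_{\nu_2}^w-V(v(\theta))\|\le\eta/2$;
\item $|(Q(\zeta)\ip w{e_1}-y_0)^2-(\ip{v(\theta)}{e_1}-y_0)^2|\le\eta/4$.
\end{itemize}
Since $f^w_{\nu_1}=0$, for all $\Lambda_1,\Lambda_2$ we have
\begin{equation}\label{eq:M1}
\|Q^*Pf^w_\nu(\theta)-V(v(\theta))\|\le3\eta/4\qquad\text{on }\cM.
\end{equation}
Put $a_1=c_*\varrho^2/4$. The field $f_{\nu_2+\nu_3}$ has a bound independent of $\Lambda_2$. By \eqref{eq:pin} we can therefore fix $\Lambda_1$ so large that, for all $\Lambda_2$,
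\begin{equation}\label{eq:M2}
\ip{\nabla\chi_1}{f_\nu^\zeta}\le-1\qquad\text{on }\cM\cap\{\chi_1\ge a_1/2\}.
\end{equation}
Then fix $\Lambda_2$ so large that, with $\kappa_0=p_0\Lambda_2^2$ and for all $\theta\in\cM$,
\begin{equation}\label{eq:M3}
\Bigl|\frac1{\kappa_0}\int|\fn(\theta,x)-y|^2d\nu-(\ip{v(\theta)}{e_1}-y_0)^2\Bigr|\le\frac\eta2,\qquad
\Bigl|\frac1{\kappa_0}\int|y-u^*|^2d\nu-y_0^2\Bigr|\le\frac\eta2.
\end{equation}

\emph{Step 2: the frequent samples.} Let $\sigma_0\in(0,1]$ be arbitrary. Let $\mu_0$ be uniform on the three points $(x,u^*)$ with $x\in\{0,\sigma_0x',\sigma_0x''\}$. For small $\delta>0$ put
\[
\mu=(1-\delta|\nu|)\mu_0+\delta\nu,\qquad\chi_0(\theta)=\int|\fn(\theta,x)-y|^2d\mu_0,\qquad\chi_2(\theta)=\|v(\theta)-v^\circ\|^2.
\]
If $L\ge2$ and $\theta\in\cM$, then $b_1+\ip wx>0$ for every input $x$ of $\mu$. For $\nu_2$ this follows from the choice of $\sigma$, and for $\nu_3$ from $\ip{v(\theta)}{e_1}\ge0$. For the other inputs $\ip wx=0$. As $\zeta$ has positive coordinates, all hidden pre-activations of the chain are then positive. This remains true on a bounded open neighbourhood $\cO$ of $\cM$, on which we may also assume that $Q$ is bounded away from zero. If $L=1$, then $\cO$ may be any ball containing $\cM$ in its interior.

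The three residuals in $\chi_0$ have linearly independent gradients, as one sees from the derivatives in $w$ and $b_L$. Hence $\|\nabla\chi_0\|\ge c_{**}\sqrt{\chi_0}$ on $\cO$ for some $c_{**}>0$. Fix any $\Lambda_3>2\varepsilon c_{**}^{-1}\sup\|f_\nu\|$, and put
\[
a_0=\Lambda_3^2\delta^2,\qquad a_2=r^2,\qquad a_0'=a_0/2,\qquad a_1'=a_1/2,\qquad a_2'=(r')^2,
\]
\[
\cK=\{\|\zeta-\zeta^*\|\le\varrho,\ \chi_i\le a_i\text{ for }i=0,1,2\},\qquad
\cK'=\{\|\zeta-\zeta^*\|<\varrho,\ \chi_i<a_i'\text{ for }i=0,1,2\}.
\]
On the compact set $\cK$ we have $|u-u^*|+\|w-Pw\|=O(\delta)$. So all limit points of $\cK$ as $\delta\to0$ lie in $\cM\cap\{\chi_1\le a_1\}$. For small $\delta$ it follows that $\cK\subseteq\cO$ and, by \eqref{eq:pin}, that
\begin{equation}\label{eq:inner}
\|\zeta-\zeta^*\|\le3\varrho/4\qquad\text{on }\cK.
\end{equation}
With $\kappa=\delta\kappa_0$, \eqref{eq:M3} shows for small $\delta$ that the risk estimate \eqref{eq:risk} holds at every point of $\cK$. Since $\E[Y-u^*]=O(\delta)$, it also shows that $|\kappa^{-1}\Var(Y)-y_0^2|\le\eta$.

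\emph{Step 3: the Adam vector field on $\cK$.} Multiply the mini-batch gradients of the model $\fn$ by a smooth compactly supported function equal to $1$ on $\cO$. Cut off the $\chi_i$ in the same way whenever Lemma~\ref{lem:track} is applied to them. We are then in Setting~\ref{set:abs}, and we call the resulting Adam process the auxiliary process. Lemma~\ref{lem:rare}, with $s=O(\delta)$, gives uniformly on $\cK$
\begin{equation}\label{eq:exp}
F=-\varepsilon^{-1}\nabla\chi_0+\delta f_\nu+o(\delta).
\end{equation}
The inputs of $\mu_0$ lie in $T^\perp$, so $P\nabla_w\chi_0=0$. By \eqref{eq:M1}, for small $\delta$,
\begin{equation}\label{eq:Fv}
\|v(F(\theta))-\delta V(v(\theta))\|\le\tfrac78\delta\eta\qquad\text{on }\cK.
\end{equation}
We claim that for small $\delta$ and $i=0,1,2$,
\begin{equation}\label{eq:barrier}
\ip{\nabla\chi_i}{F}<0\qquad\text{on }\cK\cap\{\chi_i\ge a_i'\}.
\end{equation}
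For $i=0$ this follows from \eqref{eq:exp}, the bound $\|\nabla\chi_0\|\ge c_{**}\Lambda_3\delta/\sqrt2$, and the choice of $\Lambda_3$. For $i=1$, note that on $\cK$
\[
\nabla_\zeta\chi_0=2\int(\fn(\theta,x)-u^*)(\nabla u+\ip wx\nabla Q)\,d\mu_0=O(\delta)\nabla u+O(\delta^2),
\]
with a scalar factor $O(\delta)$, while $\ip{\nabla\chi_1}{\nabla u}=o(1)$ by \eqref{eq:pin}. Hence $\ip{\nabla\chi_1}{F}=\delta\ip{\nabla\chi_1}{f_\nu^\zeta}+o(\delta)$, and \eqref{eq:M2} applies. For $i=2$ use \eqref{eq:inward} and \eqref{eq:Fv}. We now fix such a $\delta\le1$.

\emph{Step 4: trapping.} By compactness there is $c'>0$ with $a_i-a_i'\ge c'$ for which the left side of \eqref{eq:barrier} is at most $-c'$. Apply Lemma~\ref{lem:track} to the $\chi_i$ and to the coordinates of $v(\cdot)$, with a tolerance $\eta'$ much smaller than $c'$ and $\delta\eta/m$. We obtain $c>0$, which we may decrease, with the following property.
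\begin{itemize}
\item[$(*)$] Let $\gamma_n\log(n+1)\le c$ for $n>n_0$. Then, on $\{\Theta_{n_0}\in\cK'\}$ and with conditional probability at least $1-\eta$ given $\cF_{n_0}$, the auxiliary process stays in $\cK$ from time $n_0$ on and satisfies \eqref{eq:follow}.
\end{itemize}
Indeed, assume that the estimates of Lemma~\ref{lem:track} hold and that $n'$ is the first exit time from $\cK$ after $n_0$. The steps are small, so by \eqref{eq:inner} we have $\chi_i(\Theta_{n'})>a_i$ for some $i$. Let $n\in[n_0,n')$ be the last time with $\chi_i(\Theta_n)<a_i'$. Then
\[
c'\le\chi_i(\Theta_{n'})-\chi_i(\Theta_n)\le C\gamma_{n+1}-c'(t_{n'}-t_{n+1})+\eta'(1+t_{n'}-t_n)\le(C+\eta')\gamma_{n+1}+\eta',
\]
which is false for small $c$. So the process stays in $\cK$, and \eqref{eq:follow} follows from \eqref{eq:Fv}.

\emph{Step 5: the full network.} Let $\Pi$ be $v(\cdot)$, evaluated on the chain coordinates. Let $O$ consist of the parameter vectors with the following properties: the chain lies in $\cK'\cap\{\|v(\theta)-v^*\|<\eta\}$, all other weights lie in $(-1,1)$, and all other biases are less than $-C$. Here $C$ is so large that the hidden neurons outside the chain have negative pre-activations on the support of $\mu$ whenever the chain lies in $\cO$. By Lemma~\ref{lem:chain}, the Adam process started in $O$ agrees on the chain with the auxiliary process, and is constant elsewhere, as long as the auxiliary process stays in $\cO$. Thus $(*)$ with $n_0=0$ proves (i).

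For (ii), let $n_0$ be so large that $\gamma_n\log(n+1)\le c$ for $n>n_0$. With positive probability all samples in the first $n_0$ steps equal $(0,u^*)$. For these samples the chain $(v^*/Q^*,\zeta^*)\in\cK'$ has gradient zero and does not move. Since $\varepsilon>0$, the first $n_0$ iterates depend continuously on the initial value near this point. So they lie in $O$ for a non-empty open set of initial values. This set has positive probability, and $\Theta_0$ is independent of the samples. Now $(*)$ proves (ii).
\end{proof}

\subsection{Oscillation of the true risk}

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
\emph{Step 1: a periodic orbit.} Let $m=2$ and identify $\R^2$ with $\mathbb C$. Let $R>0$, and choose $y_0\in(0,R)$ such that $R'=R-y_0$ satisfies $(2R')^2>y_0^2/\eta$. Put
\[
V(v)=\bigl((R')^2-|v-R|^2+\mathrm i\bigr)(v-R).
\]
Let $B$ have centre $R$, with radius $R$ if $L\ge2$ and radius $2R$ if $L=1$. Then $V$ points inward on $\partial B$. Its solutions rotate about $R$ with angular velocity $1$. They approach the circle $|v-R|=R'$, uniformly for initial values in a compact set $S\subseteq B\setminus\{R\}$. Take $S=\{v\in B\colon|v-R|\ge R'/2\}$ and $v^*=y_0$.

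Apply Theorem~\ref{thm:univ} with a small tolerance $\eta'$ in place of $\eta$. By decreasing $c$ or increasing $n_0$ we may assume that $\delta\gamma_n\le\eta'$ for $n>n_0$. By \eqref{eq:follow} and Gronwall's inequality, on any interval of fixed length in the time $\delta t_n$ the sequence $v_n$ stays within $O(\eta')$ of the solution with the same initial value. Let $a>0$ be small, and choose a length that brings $S$ into the $(a/4)$-neighbourhood of the circle. Iterating, we obtain the following for small $\eta'$. If $v_{n_0}\in S$, then for all large $n$ there is an angle $\psi_n$ such that
\begin{equation}\label{eq:rot}
\bigl|v_k-R-R'e^{\mathrm i(\psi_n+\delta(t_k-t_n))}\bigr|\le a\qquad\text{whenever }0\le\delta(t_k-t_n)\le2\pi.
\end{equation}
Thus $\ip{v_n}{e_1}-y_0$ comes infinitely often within $2a$ of $0$ and within $2a$ of $2R'$. For small $a$ and $\eta'$, \eqref{eq:risk} and the estimate for $\Var(Y)$ give $\Var(Y)>0$ and \eqref{eq:osc}. Theorem~\ref{thm:univ}(ii) now yields $\P(\Omega_*)>0$.

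\emph{Step 2: no convergence in probability.} Let $n'$ and $n''$ be the first indices with $\delta(t_{n'}-t_n)\ge\pi/2$ and $\delta(t_{n''}-t_n)\ge\pi$. They are deterministic. For every $\psi$, two of the numbers $\cos\psi$, $-\sin\psi$, $-\cos\psi$ differ by at least $1$. By \eqref{eq:rot} and \eqref{eq:risk}, on $\Omega_{n_0}$ and for all large $n$, two of the values $\fL(\Theta_n)$, $\fL(\Theta_{n'})$, $\fL(\Theta_{n''})$ therefore differ by at least $\kappa(R')^2/2$. By Fatou's lemma, $\fL(\Theta_n)$ is not Cauchy in probability. This proves (i).

\emph{Step 3: global attraction for $L=1$.} Here $\theta=(w,b_1)$, $Q=1$, and $u^*=1$. Put
\[
\chi(\theta)=\|w-Pw\|^2+(b_1-1)^2,
\]
and choose $R_0$ with $\P(\|\Theta_0\|\le R_0-2)\ge1-\eta/3$. We use the freedom to choose $\sigma_0$, $r'$, $\Lambda_3$, and $\delta$ in the proof of Theorem~\ref{thm:univ}. Let $F_0$ be the Adam vector field for $\mu_0$ alone. It does not depend on $Pw$. We claim that for small $\sigma_0$ there are $c_0,C_0>0$ such that
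\begin{equation}\label{eq:global}
\ip{\nabla\chi}{F_0}\le-2c_0\chi,\qquad\|F_0\|\le C_0\sqrt\chi\qquad\text{on }\{\chi\le R_0^2\}.
\end{equation}
The second bound follows from $|\Phi(g)|\le\varepsilon^{-1}\sup_k|g_k|$. For the first, let $s$ be the largest modulus of the three residuals of $\mu_0$. Then $\chi_0\ge s^2/3$ and $|b_1-1|+\sigma_0\|w-Pw\|=O(s)$. So \eqref{eq:lin} gives
\[
\ip{\nabla\chi}{F_0}=-4\chi_0/\varepsilon+O(s^3),
\]
with constants independent of $\sigma_0$. This settles the case $s\le s_0$, for some $s_0>0$ independent of $\sigma_0$. If $s\ge s_0$ and $\sigma_0$ is small, then all three residuals have the sign of $b_1-1$ and modulus at least $s_0/2$. The coordinate $b_1$ then contributes at most a negative constant, independent of $\sigma_0$, to $\ip{\nabla\chi}{F_0}$. The coordinates $w$ contribute $O(\sigma_0)$. This proves \eqref{eq:global}.

Now fix $R=2(R_0+C_0R_0/c_0+1)$ in Step 1. Take $r'>3R/2$, and let $\cO$ be a ball containing a neighbourhood of $\{\chi\le R_0^2,\ v(\theta)\in B\}$. Coupling the samples and using \eqref{eq:lip} gives $F=F_0+O(\delta)$ on $\cO$, with a constant independent of $\Lambda_3$. By \eqref{eq:global}, a solution of $\dot\theta=F(\theta)$ with $\|\theta(0)\|\le R_0-2$ satisfies, up to the time $t^*=c_0^{-1}\log(1/\delta)$,
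\[
\sqrt{\chi(\theta(t))}\le(R_0-1)e^{-c_0t}+O(\delta),\qquad\|Pw(t)\|\le R_0+C_0R_0/c_0+O(\delta t^*)<R/2.
\]
In particular $\chi_0(\theta(t^*))=O(\delta^2)$. If $\Lambda_3$ is large and then $\delta$ small, the points $\theta(t^*)$ form a compact subset of the open set $\cK'\cap\{\|Pw\|<R/2\}$.

Let $n_0$ be the first index with $t_{n_0}\ge t^*$. Apply Lemma~\ref{lem:track} to the coordinate functions and use Gronwall's inequality. For small $c$, with probability at least $1-2\eta/3$ the process stays in $\cO$ up to time $n_0$, and $\Theta_{n_0}\in\cK'$ with $\|v_{n_0}\|<R/2$. Then $v_{n_0}\in S$. Property $(*)$, with tolerance $\eta'\le\eta/3$, and Step 1 prove (ii).
\end{proof}

\section{Non-convergence of the true risk for plain SGD}\label{sec:sgd}

The data in this section describe a jump at $x=0$, with noisy labels at the jump. Inputs close to the jump make the network steeper, and the label noise makes it flatter. Lemma~\ref{lem:step} computes both effects for one step. Lemma~\ref{lem:regular} shows that they balance at a logarithmically small effective learning rate. Theorem~\ref{thm:sgd} then follows by considering long runs of equal labels.

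\subsection{Mathematical framework}

\begin{setting}\label{set:sgd}
Let $\lambda=10^{-13}$ and $E=\bigcup_{k\ge1}[4^k-2^k,4^k+2^k]$. Let $U$ have the density $\fp$ on $[1,\infty)$ proportional to $s^{-2}+s^{-1}\one_E(s)$. Let $\mu$ give mass $(1-\lambda)/3$ to each of the points
\[
(0,2),\qquad(0,6),\qquad(-1,1),
\]
and distribute the remaining mass $\lambda$ according to the law of $(-e^{-U},0)$. Let $L,\rho,\gamma_n$ be as in Theorem~\ref{thm:sgd}, and put $p=L-1$. Consider SGD for the network of width one with weights $w_1,\dots,w_L$ and biases $b_1,\dots,b_L$. For the state at time $n$ put $\gamma=\gamma_{n+1}$ and
\begin{gather*}
Q_j=w_{j+1}\cdots w_L,\qquad Q=Q_1,\qquad K=w_1Q,\qquad W=w_2^2-b_1^2,\qquad\tau=\gamma W^p,\\
h_1=b_1,\qquad h_j=w_jh_{j-1}+b_j\quad(2\le j<L),\qquad a=h_L=w_Lh_{L-1},\qquad A=a+b_L.
\end{gather*}
\end{setting}

In the states that we consider, $A$ is the output at $0$, $K$ is the slope there, and $\tau$ is the effective learning rate for $A$. No constants are optimized. Since $\int_Es^{-1}ds\le4$,
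\begin{equation}\label{eq:dens}
\frac1{5s^2}\le\fp(s)\le\frac2s\quad(s\ge1),\qquad\fp(s)\ge\frac1{5s}\quad(s\in E).
\end{equation}
By \eqref{eq:rho} we have $\rho>1/2$, and there is $\eta>0$ with
\begin{equation}\label{eq:eta}
\rho/p+3\eta<1-\rho<2\rho/p-3\eta.
\end{equation}

Let $n_0$ be a large square. A state at time $n\ge n_0$ is \emph{regular} if
\begin{enumerate}[label=(R\arabic*)]
\item $3\le A\le5$, $\ \frac12\le b_L\le\frac32$, and $-2\le b_j\le-\frac12$ for $2\le j<L$;
\item $1\le w_1\le n^{1/4}$, $\ W>0$, and $w_j>0$, $|w_j^2/W-1|\le n^{-\eta}$ for $2\le j\le L$;
\item $10^{-5}\lambda/\log^2n\le\tau\le5000\lambda/\log n$.
\end{enumerate}
All $O$- and $o$-terms below refer to $n\to\infty$ and are uniform over regular states. They may depend on $L,\rho,c$, but not on $n_0$. In a regular state, with $\omega=\sqrt W$,
\begin{equation}\label{eq:sizes}
W=n^{\rho/p+o(1)},\qquad Q_j=(1+o(1))\omega^{L-j},\qquad\gamma Q^2=(1+o(1))\tau,\qquad n^{1/4}\le K\le n^{4/5}.
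\end{equation}

A \emph{window} is an index interval $(k^2,(k+1)^2]$ with $n=k^2\ge n_0$. A \emph{block} is an index interval $(n,n+\lceil4\cdot10^6\log n\rceil]$ with $n\ge n_0$. We call the samples after time $n_0$ \emph{typical} if
\begin{enumerate}[label=(S\arabic*)]
\item in every block, each of the three atoms has relative frequency within $10^{-3}$ of $1/3$;
\item in every window, the empirical distribution function of the inputs is uniformly within $n^{-1/5}$ of the true one;
\item every window contains $\lfloor(\log n)/10\rfloor$ consecutive samples equal to $(0,6)$.
\end{enumerate}
For large $n_0$ the samples are typical with probability at least $1/2$. Indeed, (S1) fails for a given block with probability at most $6n^{-2}$, by Hoeffding's inequality. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma} bounds the probability of a uniform deviation larger than $s$ for $N$ samples by $2e^{-2Ns^2}$. So (S2) fails for a given window with probability at most $2\exp(-4n^{1/10})$. Dividing the window into disjoint pieces shows that (S3) fails with probability at most $\exp(-n^{0.3})$. All three bounds are summable.

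\subsection{Estimates for one training step}

We call a sample $(x,y)$ \emph{active} if $K|x|<a$. For an active sample put $e=2(A+Kx-y)$ and $D=2eK|x|$. Otherwise put $e=D=0$. The symbol $\Delta$ denotes the change in one step. Put
\[
H=\sum_{j=1}^{L-1}Q_j^2+\sum_{j=2}^LQ_j^2h_{j-1}^2,\qquad B_j=b_j-aQ_j/H\quad(2\le j\le L).
\]
The correction in $B_j$ removes the fast fluctuations of $b_j$.

\begin{lemma}\label{lem:step}
Assume Setting~\ref{set:sgd}. From a regular state, a sample that is not active changes only $b_L$, by $-2\gamma(b_L-y)$. For every sample we have $|e|\le10$, $0\le D\le90$, $\Delta w_1\ge0$, $\Delta w_j=o(w_j)$ for $j\ge2$, and
\begin{align}
\Delta W&=\gamma\bigl(D-(1+o(1))e^2\tau\bigr),\qquad\gamma D\le\Delta(w_1^2)=O(\gamma),\label{eq:dW}\\
\Delta A&=-\tau e+o(\tau),\label{eq:dA}\\
\Delta(w_j^2+b_j^2-w_{j+1}^2)&=O(\gamma/W),\qquad\Delta B_j=O(\gamma/W^2)\qquad(2\le j<L),\label{eq:dB}\\
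\Delta B_L&=-2\gamma(b_L-y)\one_{\{K|x|\ge a\}}+O(\gamma/W^2).\label{eq:dBL}
\end{align}
Moreover, $B_j-b_j=o(1)$ before and after the step.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $a\in[\frac32,\frac92]$. From $h_{L-1}=a/w_L$ and $h_{j-1}=(h_j-b_j)/w_j$ we get $0<h_j=O(1/\omega)$ for $j<L$. For $x\le0$ put $h_0(x)=x$ and $h_j(x)=h_j+Kx/Q_j$. The biases $b_2,\dots,b_{L-1}$ are negative. So if the sample is active, then all $h_j(x)$ with $1\le j<L$ are positive and are the hidden pre-activations. If it is not active, then the last hidden pre-activation is non-positive. This proves the first assertion, and with it the claims for samples that are not active. It also shows that
\begin{equation}\label{eq:real}
\mathbf N^\theta(x)=b_L+\max\{a+Kx,0\}\qquad(x\le0).
\end{equation}

Let the sample be active. If $x=0$, then $2\le|e|\le6$. If $x<0$, then $y=0$ and $1\le e\le10$. The updates are
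\[
\Delta b_j=-\gamma eQ_j,\qquad\Delta w_j=-\gamma eQ_jh_{j-1}(x).
\]
They imply the exact identities
\[
2w_1\Delta w_1=2w_2\Delta w_2-2b_1\Delta b_1=\gamma D,\qquad w_j\Delta w_j+b_j\Delta b_j=w_{j+1}\Delta w_{j+1}\quad(j<L).
\]
We have $(\Delta b_1)^2=(1+o(1))\gamma e^2\tau$ and $(\Delta w_1)^2=O(\gamma^2)$. All other squared increments are $O(\gamma e^2\tau/W)$. This gives \eqref{eq:dW} and the first part of \eqref{eq:dB}.

Put $\vartheta=\gamma Q/\omega^3=o(\tau)$. For $j\ge2$ we have $\Delta w_j/w_j=O(\vartheta)$. Hence $\Delta Q_j=O(\vartheta Q_j)$ for all $j\ge1$. Further, $Q_1\Delta h_1=-\gamma eQ^2$, and for $2\le j\le L$,
\[
Q_j\Delta h_j=\Bigl(1+\frac{\Delta w_j}{w_j}\Bigr)Q_{j-1}\Delta h_{j-1}-\gamma eQ_j^2\bigl(\one_{\{j<L\}}+h_{j-1}h_{j-1}(x)\bigr).
\]
By induction, $Q_j\Delta h_j=O(\gamma Q^2)=O(1)$. Replacing $h_{j-1}(x)$ by $h_{j-1}$ in this recursion causes an error $O(\gamma Q_j^2/(\omega Q_{j-1}))=O(\vartheta)$. Therefore
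\begin{equation}\label{eq:da}
\Delta a=-\gamma eH+O(\vartheta).
\end{equation}
Since $H=(1+o(1))Q^2$ and $\Delta b_L=O(\gamma)=o(\tau)$, this proves \eqref{eq:dA}.

For $j\ge2$ the quantity $Q_jh_{j-1}$ is $O(Q/\omega^2)$. Its increment is $O(\vartheta Q/\omega^2+\gamma Q^2/\omega)$, which is also $O(Q/\omega^2)$ because $p\ge2$. The increment of its square is thus $O(\vartheta Q^2)$, and so $\Delta H=O(\vartheta H)$. Together with \eqref{eq:da}, this gives for $2\le j\le L$
\[
\Delta B_j=-\gamma eQ_j-\frac{Q_j}{H}\Delta a-(a+\Delta a)\,\Delta\Bigl(\frac{Q_j}H\Bigr)=O\Bigl(\frac{\vartheta Q_j}{Q^2}\Bigr)=O\Bigl(\frac{\gamma}{\omega^4}\Bigr).
\]
This proves the rest of \eqref{eq:dB} and \eqref{eq:dBL}. The last assertion follows from $Q_j/H=o(1)$.
\end{proof}

\subsection{Invariance of regular states during the training}

We use the following reference state at time $n_0$. Let $w_1=3/2$ and $w_2=\dots=w_L>0$, with $\gamma_{n_0+1}w_2^{2p}=(\log n_0)^{-3/2}$. Let $b_2=\dots=b_{L-1}=-1$ and $b_L=1$, and determine $b_1$ by $A=4$. Then $b_1=O(1/w_2)$. For large $n_0$ this state satisfies (R1)--(R3) strictly.

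\begin{lemma}\label{lem:regular}
Assume Setting~\ref{set:sgd}. Let $n_0$ be large, let the state at time $n_0$ be sufficiently close to the reference state, and let the samples be typical. Then all later states are regular. Moreover, infinitely many windows start at a time $n$ with $\tau\ge10^{-4}\lambda/\log n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Suppose that $n^*$ is the first time at which the state is not regular. Lemma~\ref{lem:step} applies to all steps up to time $n^*$. In Steps 1--3 we show that (R1)--(R3) hold at $n^*$, which is a contradiction.

We use the following elementary principle. Divide time into consecutive intervals. Suppose that a quantity starts below a level $l$, moves by at most $s$ within each interval, and does not increase over any completed interval at whose start it is at least $l$. Then it never exceeds $l+2s$.

\emph{Step 1: (R2) and the middle biases.} By \eqref{eq:eta} and \eqref{eq:sizes}, the sum of $\gamma/W^2$ over the times from $n_0$ to $n^*-1$ is $O(n_0^{-\eta})$. So by \eqref{eq:dB} the biases $b_2,\dots,b_{L-1}$ stay close to $-1$. Summing the first estimate in \eqref{eq:dB} gives, at times $n\le n^*$ and for $j\ge2$,
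\[
|w_j^2-W|\le n^{1-\rho-\rho/p+o(1)}\le n^{-2\eta}W.
\]
The weights stay positive, $w_1$ does not decrease, and $w_1^2=O(n^{1-\rho})=o(n^{1/2})$.

A window starting at $n$ has time length $\Gamma=\sum\gamma_k=(2c+o(1))n^{1/2-\rho}=o(1)$. By \eqref{eq:dW}, the quantities $W$, $w_1$, $K$, and $\tau$ change only by factors $1+o(1)$ within a window. The same holds within a block.

\emph{Step 2: $A$ and $b_L$.} Divide the times after $n_0$ into consecutive blocks. By \eqref{eq:dA} and (R3), $A$ moves within a block by at most $11\cdot5000\cdot4\cdot10^6\lambda<0.1$. If $A\ge4.5$ at the start of a block, then $A\ge4.4$ throughout, and (S1) shows that the average of $e$ is at least
\[
4.8\bigl(\tfrac13-10^{-3}\bigr)-3.2\bigl(\tfrac13+10^{-3}\bigr)>0.5.
\]
If $A\le3.5$ at the start, then the average is at most $-0.5+10\cdot0.003<-0.4$, where the second term accounts for the samples with label $0$. By \eqref{eq:dA} and the principle, $A$ stays in $[3.3,4.7]$.

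The quantity $B_L$ moves by $o(1)$ within a block, and the sample $(-1,1)$ is never active. By (S1), the block average of $(b_L-y)\one_{\{K|x|\ge a\}}$ exceeds $0.07$ if $B_L\ge5/4$ at the start. It is less than $-0.07$ if $B_L\le3/4$ at the start. By \eqref{eq:dBL} and the principle, $b_L$ stays in $[0.7,1.3]$.

\emph{Step 3: the effective learning rate.} Consider a completed window, and let $n,K,W,\tau$ refer to its start. For every step in the window,
\[
\tfrac12\one_{\{1/3\le K|x|\le2/3\}}\le D\le21K|x|\one_{\{K|x|\le5\}}.
\]
Both bounds are functions of $x$ whose total variation is bounded by an absolute constant. By (S2), their averages over the window are within $O(n^{-1/5})$ of their means. The mean of the lower bound is $\frac\lambda2\int_{\log(3K/2)}^{\log(3K)}\fp(s)\,ds$. By \eqref{eq:dens}, the mean of the upper bound is at most $210\lambda/\log(K/5)$. So by \eqref{eq:dens} and \eqref{eq:sizes} the average $\bar D$ of $D$ satisfies
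\begin{equation}\label{eq:Dbar}
\frac{\lambda}{20\log^2n}\le\bar D\le\frac{1000\lambda}{\log n},\qquad\text{and}\qquad\bar D\ge\frac{\lambda}{20\log n}\ \text{ if }[\log K,\log K+2]\subseteq E.
\end{equation}
The average of $e^2$ lies in $[2.4,100]$, since at least $60$ percent of the inputs are $0$. By \eqref{eq:dW}, the change of $W$ over the window lies between $\Gamma(\bar D/2-101\tau)$ and $\Gamma(2\bar D-2\tau)$.

By \eqref{eq:eta} we have $\Gamma/(W\log^2n)\ge n^{-1/2+2\eta}$, whereas $\log\gamma$ and $\log\log n$ change over the window by $O(n^{-1/2})$. Consequently, over the window,
\begin{equation}\label{eq:updown}
\begin{aligned}
&\log\tau\text{ increases by at least }n^{-1/2+\eta}&&\text{if }\tau\le\bar D/500,\\
&\log\tau\text{ decreases by at least }n^{-1/2+\eta}&&\text{if }\tau\ge2\bar D.
\end{aligned}
\end{equation}
Apply the principle to $\log(\tau\log n)$ and to $-\log(\tau\log^2n)$, and use \eqref{eq:Dbar}. For large $n_0$ we obtain, up to time $n^*$,
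\[
\tfrac12\cdot10^{-4}\lambda/\log^2n\le\tau\le4000\lambda/\log n.
\]
So the state at $n^*$ is regular. This proves the first assertion.

\emph{Step 4: returns to the order $1/\log n$.} By \eqref{eq:dW} and \eqref{eq:Dbar}, as $n\to\infty$, $w_1^2$ lies between constant multiples of $n^{1-\rho}/\log^2n$ and $n^{1-\rho}$. With (R3) and $Q^2=(1+o(1))\tau/\gamma$, this gives
\[
\log K=\tfrac12\log n+O(\log\log n).
\]
Put $N_k=\exp(2\cdot4^k)$. For $n\in[N_k,2N_k]$ we have $\log K=4^k+O(k)$, so $[\log K,\log K+2]\subseteq E$ for large $k$. Suppose that $\tau<10^{-4}\lambda/\log n$ at the start of every window in this range. By \eqref{eq:Dbar} and \eqref{eq:updown}, $\log\tau$ then increases by at least $(2N_k)^{-1/2+\eta}$ in each of at least $\sqrt{N_k}/3$ consecutive windows. For large $k$ this contradicts (R3).
\end{proof}

\subsection{Oscillation of the true risk}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
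Take $\mu$ from Setting~\ref{set:sgd}, and let $n_0$ be a large square. Consider initial values with the following properties. Every neuron of the first hidden layer outside the chain has negative pre-activation on $[-1,0]$. Every later hidden neuron outside the chain has negative incoming weights and a negative bias. The chain is close to the reference state. These conditions define a non-empty open set, which has positive probability. By Lemma~\ref{lem:chain}, the network is then trained as its chain for all time.

With positive probability the first $n_0$ samples equal $(-1,1)$. By \eqref{eq:real} they change only $b_L$, through affine maps that fix the value $1$. After shrinking the open set, the state at time $n_0$ is therefore as close to the reference state as Lemma~\ref{lem:regular} requires. Independently, the later samples are typical with probability at least $1/2$. So the conclusions of Lemma~\ref{lem:regular} hold with positive probability. We work on this event.

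Since $K\to\infty$, \eqref{eq:real} gives
\begin{equation}\label{eq:sgdrisk}
\fL(\Theta_n)=\frac{2(1-\lambda)}3\bigl((A-4)^2+4\bigr)+\frac{1-\lambda}3(b_L-1)^2+\lambda b_L^2+o(1).
\end{equation}
By (R1) the risk is bounded. Consider one of the infinitely many windows with $\tau\ge10^{-4}\lambda/\log n$, and in it the run of samples $(0,6)$ given by (S3). During the run $e\le-2$. By \eqref{eq:dA}, $A$ increases, in steps of size $o(1)$, by at least $s=10^{-5}\lambda$ in total when $n$ is large. Meanwhile $b_L$ changes by $O(\gamma\log n)=o(1)$.

On every interval of length $s$ the function $A\mapsto(A-4)^2$ has oscillation at least $s^2/4$. Hence \eqref{eq:sgdrisk} yields
\[
\limsup_{n\to\infty}\fL(\Theta_n)-\liminf_{n\to\infty}\fL(\Theta_n)\ge s^2/8>0.\qedhere
\]
\end{proof}

\end{document}
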